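# A short proof of the mean-centered envelope for univariate log-concave densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a log-concave density on the real line with mean $\mu$, and suppose that $0<M_-\le \sup f\le M_+<\infty$. Devroye (2025) bounded $f$ by an explicit curve that depends only on $\mu$, $M_-$ and $M_+$. We prove his theorem from the monotonicity of the hazard rates and one integral, without using a mode, the variance or an extremal problem. The proof lowers the constant $1+\sqrt3$ in his curve to the best possible value, $1$. His two companion bounds follow as well. When $f$ can be evaluated and its mean is known, the resulting rejection algorithm takes six iterations on average.

**Keywords:** Log-concavity; Hazard rate; Probability inequalities; Random variate generation; Rejection method

**Mathematics Subject Classification:** Primary 65C10; Secondary 60E15

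## 1. Introduction

Devroye (1984) showed that a log-concave density $f$ on the real line with a mode at $m$ and $M=f(m)$ satisfies

$$f(x)\le M\min\left(1,e^{1-M|x-m|}\right). \tag{1}$$

Rejection sampling from this curve takes four iterations on average, whatever $f$ is. For many densities, however, the mean $\mu$ has a closed form and the mode does not. The central result of Devroye (2025), his Theorem 3, covers this case. Given $\mu$ and bounds $0<M_-\le M\le M_+<\infty$, it dominates $f$ by a curve with a flat top, hyperbolic shoulders and exponential tails. His Theorems 4 and 5 are variants written in terms of the standard deviation $\sigma$ and of $f(\mu)$.

The published proof of Theorem 3 has four ingredients:

- inequality (1), obtained from an extremal problem;
- the inequality $|m-\mu|\le\sqrt3\,\sigma$ of Johnson and Rogers (1951);
- the sharp bound $M\sigma\le1$;
- a maximization over the unknown value of $M$.

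This note uses none of them to prove that theorem. We show directly from the definition of log-concavity that, wherever $f(x)>0$,

$$|x-\mu|\le\int_0^1\frac{du}{\max(f(x),\,M_-u)}. \tag{2}$$

Solving (2) for $f(x)$ gives the theorem with a smaller constant. In particular, (1) remains true when the mode is replaced by the mean. Table 1 shows the effect on the rejection method.

**Table 1.** Expected number of iterations for a log-concave density that can be evaluated exactly.

| The envelope uses | Devroye (2025) | This note |
|---|---|---|
| $\mu,\ M_-,\ M_+$ | $4+2\sqrt3+2(1+\sqrt3)\log(M_+/M_-)$ | $4+2\log(M_+/M_-)$ |
| $\mu,\ \sigma$ | $9.94\ldots$ | $6.48\ldots$ |
| $\mu,\ f(\mu)$ | $15.92\ldots$ | $6$ |

Earlier work supplies our starting point. The monotonicity of the hazard rates is classical (Barlow and Proschan 1975). Dümbgen and Rufibach (2009, Lemmas A.1 and A.2) record it, note that it bounds $f/(F(1-F))$ away from zero for the distribution function $F$, and give a short proof of a refinement of (1). Using $F$ as the variable of integration is also a familiar device; see Bobkov (1999) and Bobkov and Madiman (2011). The consequence $f(x)|x-\mu|\le1$ of (2) appears in a density-crossing argument of Gaxiola et al. (2025, proof of Proposition 3.3). Inserted into Devroye's proof, it would replace the second and third ingredients and give the constant $2$, but the first and fourth would remain. For known mean and variance, Pinelis (2026) obtains exact tail bounds and exponential bounds on the density, and we do not claim that our envelope is the best available in that setting. To our knowledge, (2) and the resulting proof are new.

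Sections 2 and 3 contain the whole proof of the main theorem. Section 4 derives the two companion bounds, proving the estimates of $M$ that they need. Section 5 gives the generator, and Section 6 returns to the case of a known mode.

## 2. One property of log-concave densities

Throughout, $X$ has a density $f:\mathbb R\to[0,\infty)$ that is log-concave:

$$f(\lambda u+(1-\lambda)v)\ge f(u)^\lambda f(v)^{1-\lambda},\qquad u,v\in\mathbb R,\quad 0<\lambda<1.$$

We write $F$ for its distribution function, $G=1-F$, $M=\sup f$, and $t_+=\max(t,0)$. The following lemma is the classical monotonicity of $f/F$ and $f/G$.

**Lemma 1.** *If $y\le z$, then*

$$f(z)F(y)\le f(y)F(z)\qquad\text{and}\qquad f(y)G(z)\le f(z)G(y).$$

*Proof.* Let $y<z$ and $s>0$. The points $y$ and $z-s$ are convex combinations of $y-s$ and $z$, with the two weights interchanged. Multiplying the corresponding log-concavity inequalities gives

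$$f(z)f(y-s)\le f(y)f(z-s).$$

Integrate over $s>0$ to get the first claim. The second is the first applied to $-X$. ∎

Thus $f(z)F(y)\le f(y)$ when $z\ge y$, and $f(z)G(y)\le f(y)$ when $z\le y$. In both cases $f(z)F(y)G(y)\le f(y)$, and the supremum over $z$ yields

$$M\,F(y)\,G(y)\le f(y),\qquad y\in\mathbb R. \tag{3}$$

## 3. When the mean is known but a mode is not

Theorem 3 of Devroye (2025) is the case $c=1+\sqrt3$ of the next statement.

**Theorem 1.** *Let $f$ be a log-concave density with mean $\mu$, let $0<M_-\le M\le M_+<\infty$, and let $c\ge1$. Then $f(x)\le H_c(|x-\mu|)$ for all $x$, where*

$$H_c(r)=\begin{cases} M_+ & \text{if } 0\le r\le c/M_+,\\[1mm] c/r & \text{if } c/M_+\le r\le c/M_-,\\[1mm] M_-\,e^{\,c-M_-r} & \text{if } r\ge c/M_-.\end{cases}$$

*This envelope has area $2+2c+2c\log(M_+/M_-)$.*

*Proof.* Put $a=f(x)$ and $r=|x-\mu|$. We may assume that $a>0$ and, by reflection, that $x\ge\mu$. For $y\le x$, Lemma 1 and (3) give

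$$F(y)\,\max\big(a,\,M_-G(y)\big)\le f(y).$$

Since $G(X)$ is uniform on $[0,1]$,

$$r\le \mathbb E(x-X)_+=\int_{-\infty}^xF(y)\,dy\le\int_{-\infty}^{\infty}\frac{f(y)\,dy}{\max(a,\,M_-G(y))}=\int_0^1\frac{du}{\max(a,\,M_-u)},$$

which is (2).

The last integral is at most $1/a$, so $ar\le1$. Together with $a\le M_+$, this settles the first two cases. In the third case, $a\le1/r\le M_-$, and the integral equals $(1+\log(M_-/a))/M_-$. Hence $a\le M_-e^{1-M_-r}\le H_c(r)$.

On each side of $\mu$, the three pieces have areas $c$, $c\log(M_+/M_-)$ and $1$. ∎

Taking $c=1$ and $M_-=M_+=M$ gives the counterpart of (1) for the mean:

$$f(x)\le M\min\left(1,e^{1-M|x-\mu|}\right). \tag{4}$$

**Remark (sharpness).** The value $H_1(r)$ is attained for every $r\le1/M_-$. Indeed, let $t=H_1(r)$, so that $M_-\le t\le M_+$ and $tr\le1$. Choose $p,q\ge0$ with $p+q=1$ and $p-q=tr$. Consider the log-concave density equal to $te^{-tx/p}$ for $x\ge0$ and to $te^{tx/q}$ for $x<0$, the latter read as $0$ if $q=0$. Its mean is $(p^2-q^2)/t=r$, and $f(0)=M=t$.

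At $r=1/M_-$, this example shows that Theorem 1 fails for every $c<1$. With their reflections, these examples also show that every envelope based only on $\mu$, $M_-$ and $M_+$ has area at least $2+2\log(M_+/M_-)$.

## 4. When bounds on the maximum are not given

To apply Theorem 1, one needs values for $M_-$ and $M_+$. The inequalities below are known. For the lower bound on $M\sigma$, see Hensley (1980), and for the upper bound, Fradelizi (1999) and Bobkov and Chistyakov (2015). The bound $M\le ef(\mu)$ is due to Fradelizi (1997), and we reach it through the entropy estimate of Bobkov and Madiman (2011). We include proofs because both upper bounds follow quickly from Lemma 1.

**Lemma 2.** *A log-concave density with mean $\mu$ and variance $\sigma^2$ satisfies*

$$\frac1{\sigma\sqrt{12}}\le M\le\frac1\sigma\qquad\text{and}\qquad f(\mu)\le M\le ef(\mu).$$

*Proof.* Clearly $f(\mu)\le M$. Since $\mathbb P(|X-\mu|>t)\ge1-2Mt$,

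$$\sigma^2\ge\int_0^{1/(2M)}2t(1-2Mt)\,dt=\frac1{12M^2}.$$

It remains to show that $\sigma f(z)\le1$ and $f(z)\le ef(\mu)$ whenever $f(z)>0$. Replacing $X$ by $f(z)(X-z)$, we may assume that $z=0$ and $f(0)=1$. With $q=F(0)$ and $p=G(0)$, Lemma 1 reads

$$F(y)\le qf(y)\quad(y\le0),\qquad G(y)\le pf(y)\quad(y\ge0). \tag{5}$$

By (5), $\mathbb E(X_+^2)=2\int_0^\infty yG(y)\,dy\le2p\,\mathbb EX_+$. Therefore

$$\operatorname{Var}X_+\le 2p\,\mathbb EX_+-(\mathbb EX_+)^2\le p^2.$$

Likewise, $\operatorname{Var}\big((-X)_+\big)\le q^2$. As $X=X_+-(-X)_+$, the triangle inequality for standard deviations gives $\sigma\le p+q=1$.

Finally, by Jensen's inequality and (5),

$$\log f(\mu)\ge\mathbb E\log f(X)\ge\int_{-\infty}^0f\log\frac Fq+\int_0^\infty f\log\frac Gp=(q+p)\int_0^1\log u\,du=-1,$$

where the corresponding integral is omitted if $q$ or $p$ is zero. ∎

Theorem 1 with $c=1$ now offers three choices.

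i. The pair $M_-=f(\mu)$, $M_+=ef(\mu)$ requires only the mean and gives area $6$.

ii. The pair $M_-=1/(\sigma\sqrt{12})$, $M_+=1/\sigma$ gives area $4+\log12=6.48\ldots$.

iii. The larger of these two lower bounds and the smaller of the two upper bounds give area at most $6$.

The companion results of Devroye (2025) are widened versions of these envelopes.

**Theorem 2** (Devroye 2025, Theorems 4 and 5). *Let $f$ be a log-concave density with mean $\mu$ and variance $\sigma^2$, and write $r=|x-\mu|$. Then*

$$f(x)\le\begin{cases}1/\sigma&\text{if } r\le(1+\sqrt3)\sigma,\\[1mm] 1/(r-\sigma\sqrt3)&\text{if }(1+\sqrt3)\sigma\le r\le(\sqrt3+\sqrt{12})\sigma,\\[1mm] \dfrac1{\sigma\sqrt{12}}\exp\left(\dfrac32-\dfrac r{\sigma\sqrt{12}}\right)&\text{if } r\ge(\sqrt3+\sqrt{12})\sigma,\end{cases}$$

*and the envelope has area $4+2\sqrt3+\log12$. Also,*

$$f(x)\le\begin{cases}e\sqrt3\,f(\mu)&\text{if } rf(\mu)\le1+1/(e\sqrt3),\\[1mm] 1/(r-1/f(\mu))&\text{if }1+1/(e\sqrt3)\le rf(\mu)\le2,\\[1mm] f(\mu)\,e^{\,2-rf(\mu)}&\text{if } rf(\mu)\ge2,\end{cases}$$

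*and the envelope has area $6+2e\sqrt3+\log3$.*

*Proof.* As $H_1$ is nonincreasing, Theorem 1 gives $f(x)\le H_1((r-\delta)_+)$ for every $\delta\ge0$. The shift adds $2\delta M_+$ to the area. For the first bound, take $M_-=1/(\sigma\sqrt{12})$, $M_+=1/\sigma$ and $\delta=\sigma\sqrt3$. For the second, take $M_-=f(\mu)$, $M_+=e\sqrt3f(\mu)$ and $\delta=1/f(\mu)$. Both choices are valid by Lemma 2. ∎

The last exponent is printed as $2-r/f(\mu)$ in Devroye (2025). That is a misprint: it is not scale invariant, and his area computation and algorithm both use $2-rf(\mu)$.

## 5. The algorithm

The generator below is Devroye's three-piece rejection method, adapted to $H_1$. All random variables are drawn independently.

**Algorithm LC $-f-\mu$, with envelope $H_1$**

```
input: a log-concave density f, its mean μ, and 0 < M₋ ≤ sup f ≤ M₊
       (M₋ = f(μ) and M₊ = e·f(μ) are always valid)
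L ← log(M₊/M₋)
repeat
    draw a random sign S, U uniform on [0,1], V uniform on [0, 2+L]
    if V ≤ 1           then  R ← V/M₊,         T ← M₊
    else if V ≤ 1 + L  then  R ← exp(V−1)/M₊,  T ← 1/R
    else draw E standard exponential,
                             R ← (1+E)/M₋,     T ← M₋·exp(−E)
    X ← μ + S·R
until U·T ≤ f(X)
return X
```

The three branches are chosen in proportion to the areas $1$, $L$ and $1$. Thus $R$ has density proportional to $H_1$ on $[0,\infty)$, and $T=H_1(R)$. By Theorem 1, the output has density $f$, and the expected number of iterations is $4+2L$.

## 6. When a mode is known

The same integral proves (1). Let $f(m)=M$ and $a=f(x)>0$, and assume by reflection that $x>m$. For $m\le y\le x$, we have $f(y)\ge a$ by log-concavity and $f(y)\ge MG(y)$ by Lemma 1. Hence

$$x-m\le\int_m^x\frac{f(y)\,dy}{\max(a,\,MG(y))}\le\int_0^1\frac{du}{\max(a,\,Mu)}=\frac{1+\log(M/a)}M.$$

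The refinements of (1) in Theorem 1 of Devroye (2025) then follow by the usual chord argument. Put $d=M|x-m|$ and $\ell=\log(M/a)$, and suppose that $d>1$, so that $\ell\ge d-1>0$. Since $\log f$ lies above its chord on $[m,x]$, we have $1\ge\int_m^xf\ge d(1-e^{-\ell})/\ell$. By induction, $f(x)\le Me^{-db_k}$ for all $k\ge0$, where $b_0=1-1/d$ and $b_{k+1}=1-e^{-db_k}$.

## 7. Conclusion

The mean-centered envelope for a univariate log-concave density follows from integrating one pointwise bound on $F/f$. When $M$ is known, (4) shows that the mean gives the same area, $4$, as the mode does in (1). The flat and hyperbolic pieces of $H_1$ cannot be lowered, but we do not claim that its tails are optimal. The smallest area of an envelope based on $\mu$, $M_-$ and $M_+$ lies between $2+2\log(M_+/M_-)$ and $4+2\log(M_+/M_-)$, and we have not determined it.

## References

Barlow, R. E., and F. Proschan. 1975. *Statistical theory of reliability and life testing*. New York: Holt, Rinehart and Winston.

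Bobkov, S. G. 1999. Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability* 27 (4):1903–21.

Bobkov, S. G., and G. P. Chistyakov. 2015. On concentration functions of random variables. *Journal of Theoretical Probability* 28 (3):976–88.

Bobkov, S. G., and M. Madiman. 2011. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Transactions on Information Theory* 57 (8):4940–54.

Devroye, L. 1984. A simple algorithm for generating random variates with a log-concave density. *Computing* 33 (3–4):247–57.

Devroye, L. 2025. Inequalities and simulation methods for univariate log-concave densities. *Communications in Statistics – Simulation and Computation*. doi:10.1080/03610918.2025.2477712.

Dümbgen, L., and K. Rufibach. 2009. Maximum likelihood estimation of a log-concave density and its distribution function: Basic properties and uniform consistency. *Bernoulli* 15 (1):40–68.

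Fradelizi, M. 1997. Sections of convex bodies through their centroid. *Archiv der Mathematik* 69:515–22.

Fradelizi, M. 1999. Hyperplane sections of convex bodies in isotropic position. *Beiträge zur Algebra und Geometrie* 40:163–83.

Gaxiola, T., J. Melbourne, V. Pigno, and E. Pollard. 2025. Anti-concentration inequalities for log-concave variables on the real line. arXiv:2505.05793.

Hensley, D. 1980. Slicing convex bodies—bounds for slice area in terms of the body's covariance. *Proceedings of the American Mathematical Society* 79:619–25.

Johnson, N. L., and C. A. Rogers. 1951. The moment problem for unimodal distributions. *Annals of Mathematical Statistics* 22 (3):433–9.

Pinelis, I. 2026. Exact bounds on the distribution function of isotropic log-concave distributions. arXiv:2610.10289.
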